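# On Granger causality without effective interventions in time series

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichler and Didelez (2010) showed that, in a time series that is stable under interventions, Granger noncausality excludes an effect one step later. We ask when the converse holds for stationary series and find an exact threshold. If the marginal distribution of the cause has finite entropy, then Granger causality implies a direct effect, that is, an effect when the other components are held fixed. No mixing condition is needed, and the other components are arbitrary. For every marginal distribution of infinite entropy the converse fails. We construct a 1-dependent system, satisfying all regularity assumptions of Eichler and Didelez, in which a series with that marginal predicts an otherwise unpredictable coin toss almost perfectly. Yet no intervention in that series, started at a finite time, changes the law of the rest of the system. Related constructions show that the direct effects can form any subgraph of a directed Granger graph. They also show that the regularity assumptions guarantee neither the global Markov property nor the validity of the graphical back-door criterion.

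**Keywords** Granger causality · Interventions · Entropy · Sims causality · Graphical models · Time series

## 1 Introduction

A time series can matter for another one because it helps to forecast it, or because changing it changes the other. The first idea was formalised by Granger (1969). The second is the one needed for choosing a treatment or a policy. Eichler and Didelez (2007, 2010) connected the two by assuming *stability*: an intervention replaces the conditional distribution of its target and leaves those of the other variables alone. They proved that if $X_a$ is Granger noncausal for $X_b$ in a stable system, then intervening in $X_a(t)$ does not affect $X_b(t+1)$ (2010, Corollary 2.5).

In applications one usually wants to argue in the opposite direction, from predictive power to the possibility of control. The familiar objections to this step can all be removed within their framework. Stability deals with omitted confounders, and their regularity assumptions exclude deterministic relations and duplicated information. Cancellation between pathways is avoided by holding the other series fixed. For a Markov process of finite order the converse is then immediate. In general, however, a forecast may use the infinite past, whereas an intervention must begin at some time.

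The role of the remote past has been recognised since Chamberlain (1982) and Florens and Mouchart (1982). Chamberlain needs a regularity condition on it to prove the equivalence of Granger and Sims causality. Eichler (2012) uses a related conditional mixing condition (M), and points out that it is not known how to verify it for general nonlinear autoregressions. White and Lu (2010) relate Granger causality to direct effects in structural systems with a finite past. Janzing et al. (2013) compare predictive information with causal strength in finite graphs. To our knowledge it has not been determined when stationarity makes a condition on the remote past unnecessary, or whether ordinary mixing can replace it.

We show that a condition on the cause alone suffices: its marginal distribution should have finite entropy. This covers every treatment with finitely many levels, whatever the covariates and the outcome. Our main construction shows that no further marginal distribution can be admitted, even for 1-dependent processes whose conditional densities are bounded away from zero.

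Several ingredients have earlier sources. The entropy calculation is in the tradition of Pinsker's formula in ergodic theory (see Glasner 2003). It also extends the equality of Granger and Sims measures found by Geweke (1982) and, in information form, by Gouriéroux et al. (1987). The construction starts from Blackwell's (1957) device of observing only the quotients of successive independent variables. As in van Handel (2012), noise is overcome by measuring a hidden quantity infinitely often; see also Rebeschini and van Handel (2015). Those examples concern the estimation of a hidden state. Here the remote past has to determine the one-step forecast of an observed series, with a prescribed marginal for the cause and under the assumptions of Eichler and Didelez.

Section 2 introduces measures of predictive gain and of direct effect. Section 3 establishes the threshold, and Sect. 4 draws consequences for Granger causal graphs. A discussion follows in Sect. 5. All proofs are in the appendix.

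## 2 Causality in time series

Let $X=(X_v)_{v\in V}$ be a time series indexed by $\mathbb Z$ with finitely many real components. For $A\subseteq V$ write $\bar X_A(t)=(X_A(s))_{s\le t}$. Let $\mathcal X_A(t)$ be the $\sigma$-algebra generated by this history and the null sets. The regularity assumptions of Eichler and Didelez (2010) are as follows.

**Assumption**

- (T1) $X$ is stationary.
- (T2) Given $\bar X(t)$, the vector $X(t+1)$ has a positive density $f$ with respect to a fixed product measure $\nu$.
- (T3) $\mathcal X_{A\cup C}(t)\cap\mathcal X_{B\cup C}(t)=\mathcal X_C(t)$ for all $t$ and all disjoint $A,B,C\subseteq V$.

We take the factors of $\nu$ to be probability measures. Stationarity is assumed throughout, and the other two conditions only where stated. The process is *$m$-dependent* if $\bar X(t)$ is independent of $(X(s))_{s>t+m}$. Such a process satisfies all the usual strong mixing conditions.

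We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. A distribution that is not purely atomic has infinite entropy.

### 2.1 Granger noncausality

For disjoint $A,B\subseteq S$, the series $X_A$ is *Granger noncausal* for $X_B$ with respect to $X_S$ if

$$X_B(t+1)\perp\!\!\!\perp \bar X_A(t)\mid \bar X_{S\setminus A}(t).$$

Unless stated otherwise, $S=V$.

**Definition 2.1** (*Predictive gain*) For $a\ne b$ and a Borel function $\varphi:\mathbb R\to[0,1]$, let

$$\Gamma_\varphi(a,b)=\mathbb E\,\Big|\,\mathbb E[\varphi(X_b(1))\mid\mathcal X_V(0)]-\mathbb E[\varphi(X_b(1))\mid\mathcal X_{V\setminus\{a\}}(0)]\,\Big|.$$

The gain is at most $1/2$. It is positive for some $\varphi$ exactly when $X_a$ is Granger causal for $X_b$.

### 2.2 Effects of interventions

Let $K$ be a version of the conditional distribution of $X(t+1)$ given $\bar X(t)$. A *strategy* $s$ selects some of the variables $X_v(t)$, at times that are bounded below. For each of them it prescribes a conditional distribution given $\bar X(t-1)$. This includes atomic, conditional and random interventions.

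We always assume stability, in the sense of conditions (I1)–(I4) of Eichler and Didelez (2010). This determines the law $\mathbb P_s$ as follows. The history before the first intervention has its stationary law. At each later step the selected components are drawn independently as prescribed. Independently of them, the remaining components are drawn from their joint marginal under $K$.

**Definition 2.2** (*Direct effect*) Consider pairs of strategies $s,s'$ that set all components at times $1-n,\dots,0$ to Borel functions of $\bar X(-n)$, using the same functions for every component other than $a$. Put

$$\Delta_{\varphi,n}(a,b)=\sup_{s,s'}\big\{\mathbb E_s\varphi(X_b(1))-\mathbb E_{s'}\varphi(X_b(1))\big\},\qquad \Delta_\varphi(a,b)=\sup_{n\geq 1}\Delta_{\varphi,n}(a,b).$$

We say that $X_a$ has a *direct effect* on $X_b$ if $\Delta_\varphi(a,b)>0$ for some $\varphi$.

Atomic interventions in continuous variables can depend on the version $K$. Our positive results hold for every version, and our examples come with an explicit one. Under (T2), the version is irrelevant for strategies whose prescribed distributions have densities with respect to the factors of $\nu$. Up to any finite time, their laws are absolutely continuous with respect to the observational law.

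## 3 From Granger causality to effects of intervention

### 3.1 Causes with finite entropy

**Theorem 3.1** *Let $X$ be stationary, let $K$ be any version of its transition kernel, and let $a\in V$. Suppose that*

- *(i) $H(X_a(0))<\infty$, or*
- *(ii) $I(X(1);\bar X(0))<\infty$.*

*Then, for all $b\neq a$ and all $\varphi$,*

$$\Delta_\varphi(a,b)\ \ge\ 2\,\Gamma_\varphi(a,b).$$

Neither (T2), (T3) nor ergodicity is required. Condition (i) places no restriction on the other components. Condition (ii) covers, for instance, every Gaussian process with a nonsingular innovation covariance. It also holds under (T2) whenever $\mathbb E\log^+f<\infty$, where $f$ is evaluated along the process.

*Example 3.2* Let $X_a$ be a sequence of independent fair coin tosses. Let $X_b(t+1)$ be $X_a(t)$, flipped with probability $\varepsilon\in(0,1/2)$. In the kernel, treat any value of $X_a(t)$ other than 1 as 0. For $\varphi=1_{\{1\}}$ we obtain $\Gamma_\varphi=1/2-\varepsilon$ and $\Delta_\varphi=1-2\varepsilon$. Thus the factor 2 cannot be increased.

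### 3.2 Causes with infinite entropy

The next theorem is our main result. The predictive gain of Example 3.2 can occur with no effect at all.

**Theorem 3.3** *Let $\mu$ be any distribution on $\mathbb R$ with infinite entropy, and let $0<\varepsilon<1/2$. There is a time series $(X_a,X_b,X_c)$, with a transition kernel $K$, that has the following properties.*

- *(i) It is 1-dependent and satisfies (T1)–(T3), with $f\ge\varepsilon$. Each component on its own is an i.i.d. sequence: $X_a(t)$ has law $\mu$, $X_b(t)$ is a fair coin toss, and $X_c(t)$ is uniform on $[0,1]$.*
- *(ii) $X_b(t+1)$ is independent of $\bar X_{\{b,c\}}(t)$, but with probability $1-\varepsilon$ it equals a function of $\bar X_{\{a,c\}}(t)$. For $\varphi=1_{\{1\}}$ we have $\Gamma_\varphi(a,b)=1/2-\varepsilon$.*
- *(iii) $X_a$ has no direct effect on $X_b$ or $X_c$. Every strategy that intervenes only in $X_a$ leaves the law of the entire process $(X_b,X_c)$ unchanged.*

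*Moreover, let $\psi:[0,\infty)\to[0,\infty)$ be increasing with $\psi(x)/x\to0$ as $x\to\infty$. If $\mu$ has no atoms, one can also arrange that $\mathbb E\,\psi(\log^+f)<\infty$.*

The last statement shows that the moment condition $\mathbb E\log^+f<\infty$ is sharp as well.

The mechanism is a hidden queue of infinitely many symbols. At each step the queue advances by one place, and the symbol that leaves it determines $X_b$ up to noise. All remaining symbols are scrambled by fresh random permutations, which are published as $X_c$. The scrambling makes the system 1-dependent.

The series $X_a$ is a noisy sensor that reads a random finite number of places in the queue. Infinite entropy allows this number to have infinite mean. Each symbol has then been read infinitely often before it leaves, so the past of $(X_a,X_c)$ determines it exactly. Overwriting finitely many readings does not alter the reconstructed symbol. Hence the conditional law of $X_b$ given the observed past is stable under interventions in $X_a$, although $X_a$ is only a measurement.

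Chamberlain's (1982) form of Sims noncausality of $X_a$ for $Y=X_{V\setminus\{a\}}$ is

$$(Y(s))_{s>t}\perp\!\!\!\perp X_a(t)\mid \bar X_a(t-1),\bar Y(t).\tag{3.1}$$

The same threshold decides whether this implies Granger noncausality.

**Corollary 3.4** *For a distribution $\mu$ on $\mathbb R$ the following are equivalent.*

- *(a) $\mu$ has finite entropy.*
- *(b) In every system satisfying (T1)–(T3) with $X_a(t)\sim\mu$, and for every version $K$, the series $X_a$ has a direct effect on each component for which it is Granger causal.*
- *(c) In every such system, (3.1) implies that $X_a$ is Granger noncausal for $X_{V\setminus\{a\}}$.*

*The equivalence remains true if (b) and (c) are restricted to 1-dependent systems.*

## 4 Graphical representation

The *Granger graph* of $X$ has an edge $v\to w$ when $X_v$ is Granger causal for $X_w$. It has an undirected edge $v\,\text{-}\,\text{-}\,w$ when $X_v(t+1)$ and $X_w(t+1)$ are dependent given $\bar X(t)$. We write $\mathrm{pa}$, $\mathrm{sp}$ and $\mathrm{an}$ for parents, undirected neighbours and ancestors. A vertex counts as its own ancestor.

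### 4.1 Which edges represent effects

Under (T1)–(T3) alone, no feature of a directed Granger graph forces a particular edge to represent an effect.

**Theorem 4.1** *Let $G$ be a directed graph without loops on $V$, and let $G_0$ be any subgraph of $G$. There is an ergodic time series satisfying (T1)–(T3), with a transition kernel $K$, whose Granger graph is $G$ and in which $X_v$ has a direct effect on $X_w$ exactly when $v\to w$ belongs to $G_0$. If $G_0$ has no edges, then no strategy changes the joint law of the variables in which it does not intervene.*

Thus every series can be Granger causal for every other while all interventions are ineffective. By Theorem 3.1, any edge without a direct effect must start at a series of infinite entropy.

### 4.2 Graphical criteria for identifiability

A path may repeat vertices. An intermediate vertex is a *collider* if each of its two edges on the path is undirected or points at it. The path is *blocked* by a set $S$ if it has a noncollider in $S$ or a collider outside $S$. It is *$B$-pointing* if its last edge is an arrow into $B$.

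The global Markov property includes the following rule for disjoint $A,B,C$. If all $B$-pointing paths from $A$ are blocked by $B\cup C$, then $X_A$ is Granger noncausal for $X_B$ with respect to $X_{A\cup B\cup C}$.

Assuming this property, Eichler and Didelez (2010, Theorem 4.8(i)) give a back-door criterion for a treatment $e\in\mathrm{an}(y)$, an outcome $y$ and a set $S\ni e,y$. It requires $S$ to block all $\mathrm{an}(y)$-pointing paths from $e$ that do not start with an arrow out of $e$. The mean of $X_y(t+1)$ after setting $X_e(t)=x$ is then computed as

$$\mathbb E\Big(\mathbb E\big[X_y(t+1)\mid \bar X_S(t-1),\,X_{S\setminus\{e\}}(t),\,X_e(t)=x\big]\Big).\tag{4.1}$$

Their Sect. 4.2 states that, under (T1)–(T3), a process has the global Markov property for its Granger graph. One obstacle is already known: a series may influence the joint law of two components without influencing either marginal (Eichler 2012, Sect. 3.4). This is excluded by the *block-recursive* Markov property, which makes two requirements for every $B\subseteq V$. First, the conditional law of $X_B(t+1)$ given $\bar X(t)$ depends only on $\bar X_{B\cup\mathrm{pa}(B)}(t)$. Second, given $\bar X(t)$, the vector $X_B(t+1)$ is independent of $X_{V\setminus(B\cup\mathrm{sp}(B))}(t+1)$. Adding this property is still not enough.

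**Theorem 4.2** *Let $0<\varepsilon<1/2$. There is a 2-dependent time series with components $a,a',b,c,e,u,y$ that satisfies (T1)–(T3) and the block-recursive Markov property for its Granger graph. The edges of this graph are*

$$c\to a,\quad c\to a',\quad c\to b,\quad c\to u,\quad a\to b,\quad a'\to u,\quad b\to y,\quad e\to y,\quad e\,\text{-}\,\text{-}\,u,$$

*and the following statements hold.*

- *(i) The subsystem $\{a,a',b,c\}$ is 1-dependent and satisfies (T1)–(T3). Its Granger graph is the induced subgraph, for which it has the block-recursive but not the global Markov property.*
- *(ii) The set $S=\{c,e,u,y\}$ satisfies the back-door criterion for $(e,y)$. After setting $X_e(t)=1$, the true mean of $X_y(t+1)$ is $1/2$, whereas (4.1) equals $1/2+(1-2\varepsilon)^4/12$.*

This does not contradict their Theorem 4.8, which takes the global Markov property as a hypothesis. It shows that the hypothesis does not follow from the standing assumptions.

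Eichler (2012) states the implication from the block-recursive to the global property under a separability condition (S). We check in Appendix A that (S) follows from (T2) and (T3). The graph in part (i) has no undirected edges, so the different convention for such edges in that paper plays no role. Hence (S) is not sufficient either. The example violates the conditional mixing condition (M) and does not affect conclusions drawn under it.

## 5 Discussion and conclusions

For a treatment with finitely many levels in a stationary and stable system, Granger causality always reflects a direct effect. The predictive gain even bounds the attainable effect from below. If only the marginal distribution of the treatment is to be restricted, finite entropy is the exact limit of this conclusion. Positivity, measurable separability and 1-dependence together do not extend it.

The examples are deliberately extreme. Their kernels depend on arbitrarily remote values of the cause and on no finite set of them, as they must if the direct effect is to vanish. They show that such behaviour has to be excluded by an assumption of a different kind from (T1)–(T3), and Theorem 3.1 offers two.

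That theorem is an existence statement. It permits holding the other components fixed, and it gives no uniform bound on the duration of the intervention. No such bound is possible, since the delay in Example 3.2 can be made arbitrarily long. Finally, the processes in Theorem 4.1 are ergodic but in general not $m$-dependent. We have not determined which pairs $(G_0,G)$ can occur for $m$-dependent processes.

## Appendix

### A. Information and separability

We use the chain rule for conditional mutual information and its continuity along increasing $\sigma$-algebras in either of its first two arguments. We also use that $H(Z\mid\mathcal F_n)\to H(Z\mid\bigvee_n\mathcal F_n)$ for increasing $\mathcal F_n$ when $H(Z)<\infty$ (see Gray 2011). Two further facts are needed.

**(A1)** If $0\le\varphi\le1$, then Pinsker's and Jensen's inequalities give

$$\mathbb E\big|\mathbb E[\varphi(Z)\mid\mathcal F\vee\mathcal G]-\mathbb E[\varphi(Z)\mid\mathcal F]\big|\le\sqrt{I(Z;\mathcal G\mid\mathcal F)/2}.$$

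**(A2)** (Witsenhausen 1975) Let $(Z_i,Z_i')$ be independent pairs, each following one of finitely many finitely supported laws. Suppose that each support is connected, when viewed as a bipartite graph on the possible values. Then there is $\rho<1$, depending only on these laws, that bounds the correlation between any square integrable function of $(Z_i)$ and any such function of $(Z_i')$. The statement passes from finite to countable families by martingale convergence.

**Lemma A.1** *Assume (T2). Let $F$ be a bounded function of $\bar X(t)$, let $k\ge1$ and let $U\subseteq V$. Suppose that, for each $v\in U$, some version of $F$ does not involve $X_v(t-k+1),\dots,X_v(t)$. Then $F$ is almost surely unchanged when these variables, for all $v\in U$, are integrated out against the factors of $\nu$.*

*Proof* By (T2) and induction, the law of $\bar X(t)$ is equivalent to the product of the law of $\bar X(t-k)$ with $\nu^{\otimes k}$. Under this product measure, integrating out the $k$ variables of one component $v\in U$ is a conditional expectation that fixes $F$. The composition of these operators therefore fixes $F$. □

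Condition (S) of Eichler (2012) requires, for all $A,B,C\subseteq V$ and all $k$, that any $F$ measurable for both $\mathcal X_A(t)\vee\mathcal X_C(t-k)$ and $\mathcal X_B(t)\vee\mathcal X_C(t-k)$ is measurable for $\mathcal X_{A\cap B}(t)\vee\mathcal X_C(t-k)$. Under (T3), such an $F$ is a function of $\bar X_{(A\cap B)\cup C}(t)$. Lemma A.1 with $U=V\setminus(A\cap B)$ then yields (S).

### B. Proofs

*Proof of Theorem 3.1* Write $A_t=X_a(t)$, $Y_t=X_{V\setminus\{a\}}(t)$ and $\mathcal F_n=\sigma(Y_t:t\le n)$. Let $\mathcal F_\infty=\bigvee_n\mathcal F_n$, and put

$$J_n=I(Y_1;A_{\le-n}\mid\mathcal F_0)=I(Y_{n+1};A_{\le0}\mid\mathcal F_n).$$

We prove that

$$\Delta_{\varphi,n}(a,b)\ge2\Gamma_\varphi(a,b)-\sqrt{2J_n},\tag{B.1}$$

and then that $J_n\to0$ under either hypothesis.

Split $\bar X(0)$ into $P=\bar X(-n)$, $\mathbf Y=Y_{1-n:0}$ and $\mathbf A=A_{1-n:0}$. Define

$$m=m(P,\mathbf Y,\mathbf A)=\int\varphi(x_b)\,K(dx\mid P,\mathbf Y,\mathbf A),\qquad m_n=\mathbb E[m\mid P,\mathbf Y].$$

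By (A1) and the triangle inequality, $\mathbb E|m-m_n|\ge\Gamma_\varphi(a,b)-\sqrt{J_n/2}$.

Given $(P,\mathbf Y)$, draw $\mathbf A_1,\mathbf A_2,\dots$ independently from the conditional law of $\mathbf A$, and set

$$D_N=\max_{i\le N}m(P,\mathbf Y,\mathbf A_i)-\min_{i\le N}m(P,\mathbf Y,\mathbf A_i).$$

Almost surely, $D_N$ increases to the length of the smallest closed interval carrying the conditional law of $m$. A mean absolute deviation is at most half this length. Hence $\lim_N\mathbb ED_N\ge2\,\mathbb E|m-m_n|$.

We can realise $(\mathbf Y,\mathbf A_1,\dots,\mathbf A_N)$ as a Borel function of $P$ and an independent uniform variable (Kallenberg 2002, Lemma 3.22). By Fubini's theorem, the uniform variable can be fixed at a value for which the mean of $D_N$ is at least $\mathbb ED_N$. All these vectors are then functions of $P$.

Let both strategies set the components other than $a$ to $\mathbf Y$. Let $s$ set component $a$ to the first maximising $\mathbf A_i$, and let $s'$ set it to the first minimising one. By stability, their contrast is at least $\mathbb ED_N$. Letting $N\to\infty$ proves (B.1).

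Now assume (i). By stationarity and the chain rule,

$$\begin{aligned}
I(Y_{n+1};A_{-k:0}\mid\mathcal F_n)&=H(A_{-k:0}\mid\mathcal F_n)-H(A_{-k:0}\mid\mathcal F_{n+1})\\
&=H(A_{-k:0}\mid\mathcal F_n)-H(A_{-k-1:-1}\mid\mathcal F_n)\\
&=H(A_0\mid A_{-k:-1},\mathcal F_n)-H(A_{-k-1}\mid A_{-k:-1},\mathcal F_n)\\
&=H(A_0\mid A_{-k:-1},\mathcal F_n)-H(A_0\mid A_{1:k},\mathcal F_{n+k+1}).
\end{aligned}$$

All these entropies are finite. Letting $k\to\infty$ gives

$$J_n=H(A_0\mid A_{<0},\mathcal F_n)-H(A_0\mid A_{>0},\mathcal F_\infty).$$

Since $\mathcal F_\infty$ is shift invariant, expanding $N^{-1}H(A_{1:N}\mid\mathcal F_\infty)$ by the chain rule in the two directions shows that $H(A_0\mid A_{>0},\mathcal F_\infty)=H(A_0\mid A_{<0},\mathcal F_\infty)$. Therefore

$$J_n=H(A_0\mid A_{<0},\mathcal F_n)-H(A_0\mid A_{<0},\mathcal F_\infty),\tag{B.2}$$

which tends to zero.

Assume (ii) instead. Then

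$$\delta_k:=I(X(k);\bar X(0)\mid X(1),\dots,X(k-1))=I(X(1);\bar X(0))-I(X(k);X(1),\dots,X(k-1))$$

tends to zero, by stationarity and continuity of information. Furthermore,

$$\sum_{n=0}^{N-1}J_n=I(Y_{1:N};A_{\le0}\mid\mathcal F_0)\le I(X(1),\dots,X(N);\bar X(0))=\sum_{k=1}^N\delta_k=o(N).$$

As $J_n$ is nonincreasing, it tends to zero. □

*Preliminaries for the proofs of Theorems 3.3, 4.1 and 4.2* We construct the system of Theorem 4.2, which contains that of Theorem 3.3. Fix $\mu$ with infinite entropy and let $Q=\{0,1,2,3\}$. The first lemma provides the sensor.

**Lemma B.1** *There are probability densities $g(\cdot\mid\xi)\ge1/2$ with respect to $\mu$, indexed by $\xi=(\xi^j)_{j\ge1}\in Q^{\mathbb N}$, whose average over uniform $\xi$ is 1. There are also Borel sets $E_{j,z}$ and numbers $r_j>0$ with $\sum_jr_j=\infty$ such that the measures $M_\xi=g(\cdot\mid\xi)\mu$ satisfy, for $j\ge2$ and $z\in Q$,*

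$$M_\xi(E_{j,z})-\mu(E_{j,z})=\frac{r_j}{2}\Big(1\{\xi^j=z\}-\frac14\Big),\qquad M_\xi(E_{j,z})\le4r_{j-1}.\tag{B.3}$$

*Proof* We first choose numbers $p_k\ge0$ and disjoint Borel sets $L_w$, indexed by the nonempty finite words $w$ over $Q$. With $r_j=\sum_{k\ge j}p_k$ and $U_j=\bigcup_{|w|\ge j}L_w$, they are to satisfy

$$\mu(L_w)\ge p_{|w|}4^{-|w|},\qquad\mu(U_{j+1})\le4r_j,\qquad\sum_jr_j=\sum_kkp_k=\infty.$$

Suppose that $\mu$ has a nonatomic part of mass $\alpha>0$. Take any $p_k$ with $\sum p_k\le\alpha$ and $\sum kp_k=\infty$, and choose the sets with $\mu(L_w)=p_{|w|}4^{-|w|}$. Then $\mu(U_{j+1})=r_{j+1}\le r_j$.

Otherwise, list the atoms by decreasing mass and cut the list into consecutive blocks of sizes $4,4^2,\dots$. Let the $L_w$ with $|w|=k$ be the atoms of block $k$, and let $q_k$ be their total mass. Let $p_k$ be $4^k$ times their smallest mass. Then $q_{k+1}\le4p_k$, which gives the second requirement. Apply Gibbs' inequality against the distribution that puts mass $8^{-k}$ on each atom of block $k$. This gives $H(\mu)\le\log8\cdot\sum kq_k$. Hence $\sum kq_k=\infty$, and so $\sum kp_k=\infty$.

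For $x\in L_w$ with $|w|=k$ and $p_k>0$, set

$$g(x\mid\xi)=1+\frac{p_k}{2\mu(L_w)}\Big(1\{w=(\xi^1,\dots,\xi^k)\}-4^{-k}\Big),$$

and set $g=1$ elsewhere. Then $g\ge1/2$, and its average over $\xi$ is 1. The total mass of each level $k$ is unchanged, so $M_\xi$ is a probability measure with $M_\xi(U_j)=\mu(U_j)$.

Let $E_{j,z}$ be the union of the $L_w$ with $|w|\ge j$ and $w_j=z$. Summing over levels gives the equality in (B.3). The inequality follows from $E_{j,z}\subseteq U_j$. □

Let $\pi_t^j$, for $t\in\mathbb Z$ and $j\ge1$, be independent uniform permutations of $Q$. Define

$$\xi_t^j=\pi_t^j(0),\qquad\xi_t'^{\,j}=\pi_t^j(1),\qquad\gamma_t^j=\pi_t^j\circ(\pi_{t-1}^{j+1})^{-1}.$$

The two queues $\xi_t$ and $\xi_t'$ obey the same recursion:

$$\xi_t^j=\gamma_t^j(\xi_{t-1}^{j+1}),\qquad\xi_t'^{\,j}=\gamma_t^j(\xi_{t-1}'^{\,j+1}).\tag{B.4}$$

Let $X_c(t)\in[0,1]$ have the base-24 digits $(\gamma_t^j)_{j\ge1}$. Let $\beta_t$ and $\beta'_t$ be the parities of $\xi_{t-1}^1$ and $\xi_{t-1}'^{\,1}$. With $\oplus$ denoting addition modulo 2, put

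$$\begin{aligned}
&X_a(t)\sim M_{\xi_{t-1}},&&X_{a'}(t)\sim M_{\xi'_{t-1}},\\
&X_b(t)=\beta_t\oplus\eta_b(t),&&X_e(t)\sim\mathrm{Bernoulli}(1/2),\\
&X_u(t)=\big(X_e(t)\beta_t'\big)\oplus\eta_u(t),\qquad&&X_y(t+1)=\big(X_e(t)X_b(t)\big)\oplus\eta_y(t+1).
\end{aligned}\tag{B.5}$$

Each $\eta$ is Bernoulli$(\varepsilon)$, and every draw uses its own independent noise. The process is stationary and 2-dependent. Without $X_y$ it is 1-dependent, because its value at time $t$ then involves only $\pi_{t-1}$, $\pi_t$ and the noise at time $t$.

**Lemma B.2** *There is a Borel map $\Xi$ such that almost surely*

$$\xi_t=\Xi(\bar X_a(t),\bar X_c(t)),\qquad\xi_t'=\Xi(\bar X_{a'}(t),\bar X_c(t)).$$

*For every input, the value of $\Xi$ is unchanged if finitely many entries of its first argument are altered.*

*Proof* Fix $i\ge1$. By (B.4), $\xi_t^i=\tau_n(\xi_{t-n}^{i+n})$, where

$$\tau_n=\gamma_t^i\circ\gamma_{t-1}^{i+1}\circ\dots\circ\gamma_{t-n+1}^{i+n-1}$$

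is a function of $\bar X_c(t)$. We fix a Borel assignment of digits to all real numbers, so that this function is defined everywhere. Put $R_N=\sum_{n=1}^Nr_{i+n}$. For $z\in Q$ define

$$S_N(z)=\frac1{R_N}\sum_{n=1}^N\Big(1\{X_a(t-n+1)\in E_{i+n,\tau_n^{-1}(z)}\}-\mu(E_{i+n,\tau_n^{-1}(z)})\Big).$$

Given all the permutations, the summands are independent. By (B.3), the $n$th summand has mean $\tfrac12r_{i+n}(1\{\xi_t^i=z\}-\tfrac14)$ and variance at most $4r_{i+n-1}$. Moreover $R_N\to\infty$, and

$$\sum_{n\ge3}\frac{r_{i+n-1}}{R_n^2}\le\sum_{n\ge3}\Big(\frac1{R_{n-2}}-\frac1{R_{n-1}}\Big)<\infty.$$

Kolmogorov's strong law gives $S_N(z)\to\tfrac12(1\{\xi_t^i=z\}-\tfrac14)$ almost surely.

Let the $i$th coordinate of $\Xi$ be the least $z$ that maximises $\limsup_NS_N(z)$. Since $R_N\to\infty$, finitely many readings cannot affect it. The same argument applies to $\xi'$ and $X_{a'}$. □

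Condition now on all permutations and noise up to time $t$. Then $X_c(t+1)$ is uniform, because $\pi_{t+1}$ is fresh. The six blocks $c$, $a$, $a'$, $b$, $(e,u)$ and $y$ at time $t+1$ are independent. Their laws are given by (B.5) in terms of $\xi_t$, $\xi_t'$, $X_e(t)$ and $X_b(t)$. By Lemma B.2 these quantities are functions of $\bar X(t)$. Substituting $\Xi$ therefore defines a version $K$ of the transition kernel.

This kernel has a positive density with respect to the product of Lebesgue measure on $[0,1]$, two copies of $\mu$ and four fair coin distributions. Thus (T2) holds. The subsystems $\{a,b,c\}$ and $\{a,a',b,c\}$ also satisfy (T2), since their kernels involve only their own histories.

We need one more representation. Fix $t$. For $T\in\mathbb Z$, let $\theta_T$ be the most recent entry of the diagonal $\{\pi_s^j:s+j=T,\ s\le t\}$. Thus $\theta_T=\pi_{T-1}^1$ for $T\le t$, and $\theta_T=\pi_t^{T-t}$ for $T>t$. The history $\bar X_c(t)$ consists of the quotients of consecutive entries on these diagonals. In an i.i.d. uniform sequence in a finite group, the first element and the successive quotients are again i.i.d. uniform. Consequently,

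$$\text{the }\theta_T\text{ are i.i.d. uniform and independent of }\bar X_c(t).\tag{B.6}$$

By (B.4), the queues $\xi_s$ with $s\le t$ are functions of $\bar X_c(t)$ and $(\theta_T(0))_T$. Likewise the $\xi_s'$ are functions of $\bar X_c(t)$ and $(\theta_T(1))_T$.

**Lemma B.3** *The process satisfies (T3), and hence so does each of its subsystems.*

*Proof* Let $F$ be bounded and measurable for both $\mathcal X_{A\cup C}(t)$ and $\mathcal X_{B\cup C}(t)$. We must show that $F$ is $\mathcal X_C(t)$-measurable.

*Case 1: $c\notin C$.* Each $v\notin C$ is absent from $A\cup C$ or from $B\cup C$. Hence $F$ is $\mathcal X_{V\setminus\{v\}}(t)$-measurable for each such $v$. By Lemma A.1, $F$ is measurable for

$$\mathcal H_k=\mathcal X_C(t)\vee\mathcal X_V(t-k-1)$$

for every $k$. Taking $v=c$ shows that $F$ is also a function of the blocks

$$W(T)=\big(X_a(T),X_{a'}(T),X_b(T),X_e(T),X_u(T),X_y(T+1)\big),\qquad T\le t,$$

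where the last entry is omitted for $T=t$. Each $W(T)$ depends only on $\pi_{T-1}$ and its own noise.

Let $F_k$ be the conditional expectation of $F$ given $W(t-k+1),\dots,W(t)$. The $\sigma$-algebra $\mathcal H_k$ is generated by the $C$-entries of these $k$ blocks, together with variables that are jointly independent of the $k$ blocks. Therefore $\mathbb E[F_k\mid\mathcal H_k]$ is $\mathcal X_C(t)$-measurable. The claim follows from

$$\|F-\mathbb E[F_k\mid\mathcal H_k]\|_2=\|\mathbb E[F-F_k\mid\mathcal H_k]\|_2\le\|F-F_k\|_2\longrightarrow0.$$

*Case 2: $c\in C$.* Put $C'=C\setminus\{c\}$. For $T\in\mathbb Z$ define

$$Z(T)=(Z_a,Z_{a'},Z_b,Z_e,Z_u,Z_y)(T)=\big(\theta_T(0),\theta_T(1),X_b(T),X_e(T),X_u(T),X_y(T+1)\big),$$

replacing every $X$-entry dated after $t$ by a constant. By (B.6), the $Z(T)$ are independent of each other and of $\bar X_c(t)$. They follow one of three laws, according as $T<t$, $T=t$ or $T>t$. Each support is the product of $\{(i,j)\in Q^2:i\ne j\}$ with the ranges of the other four entries.

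For $v\ne c$, the history $\bar X_v(t)$ is a function of $\bar X_c(t)$, the sequence $Z_v$ and, if $v\in\{a,a'\}$, the independent noise of that sensor. Conversely, $\bar X_v(t)$ and $\bar X_c(t)$ determine $Z_v$; for the sensors this is Lemma B.2. It follows that, given $\mathcal C=\mathcal X_C(t)$, the pairs $(Z_A(T),Z_B(T))$ are independent, each with its conditional law given $Z_{C'}(T)$.

There are finitely many such laws, and each has connected support. Indeed, the support is a product set unless $a$ and $a'$ lie on opposite sides. In that case the only constraint is $i\ne j$, which defines a connected bipartite graph because $|Q|\ge3$. Thus (A2) applies conditionally on $\mathcal C$, with a single $\rho<1$.

Subtracting $\mathbb E[F\mid\mathcal C]$, we may assume that $\mathbb E[F\mid\mathcal C]=0$. Let $G_A$ and $G_B$ be obtained from the two representations of $F$ by integrating out the sensor noise belonging to $A$ and to $B$, respectively. Given $\mathcal C$, they are centred functions of $Z_A$ and of $Z_B$. The two noises are independent, so (A2) and Jensen's inequality give

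$$\mathbb E[F^2\mid\mathcal C]=\mathbb E[G_AG_B\mid\mathcal C]\le\rho\,\mathbb E[F^2\mid\mathcal C].$$

Hence $F=0$ almost surely. □

*Proof of Theorem 3.3* Take the subsystem $\{a,b,c\}$. We have verified (T1)–(T3) and 1-dependence. The density $f$ is $g(x_a\mid\xi_t)$ times either $2\varepsilon$ or $2(1-\varepsilon)$, so $f\ge\varepsilon$. The variables $X_c(t)$ are i.i.d. uniform. The pairs $(X_a(t),X_b(t))$ are i.i.d. with the stated marginals, by Lemma B.1. This proves (i).

The bit $\beta_{t+1}$ is the parity of $\theta_{t+1}(0)$. By (B.6) it is fair and independent of $\bar X_{\{b,c\}}(t)$. By Lemma B.2 it is a function of $\bar X_{\{a,c\}}(t)$. Thus the probability that $X_b(t+1)=1$ is $1/2$ given the past without $X_a$, and $\varepsilon$ or $1-\varepsilon$ given the whole past. This proves (ii).

The kernel $K$ is unchanged when finitely many values of $X_a$ are altered. Hence $X_a$ has no direct effects. Now let $s$ intervene only in $X_a$, from time $t_0$ onwards. For $t\ge t_0-1$, the conditional law of $X_{\{b,c\}}(t+1)$ given $\bar X(t)$ is a function of $\bar X_a(t_0-1)$ and $\bar X_c(t)$. This function is the same with and without the intervention. By induction on $t$, so is the joint law of $\bar X_a(t_0-1)$ and $\bar X_{\{b,c\}}(t)$. This proves (iii).

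For the last assertion, choose strictly increasing integers $k_i\ge2^i$ with $\psi(3k_i)\le2^{-i}k_i$. In Lemma B.1 take $p_{k_i}=1/k_i$, and $p_k=0$ for all other $k$. Then $\sum p_k\le1$ and $\sum kp_k=\infty$. The sensor falls in level $k$ with probability $p_k$, and there $f\le2\cdot4^k\le e^{3k}$. Outside all levels $f\le2$. Hence $\mathbb E\psi(\log^+f)\le\psi(1)+\sum_i2^{-i}<\infty$. □

*Proof of Corollary 3.4* Theorem 3.1 shows that (a) implies (b). Under (a), equation (B.2) with $n=0$ reads

$$I(Y_1;A_{\le0}\mid Y_{\le0})=I(A_0;Y_{>0}\mid A_{<0},Y_{\le0}),$$

which gives (c).

If (a) fails, the 1-dependent system of Theorem 3.3 violates (b). In that system, iterating $K$ shows that the conditional law of the future of $X_{\{b,c\}}$ given $\bar X(t)$ does not involve $X_a(t)$. Thus (3.1) holds and (c) is violated too. □

*Proof of Theorem 4.1* We use two kinds of bivariate series, each consisting of a source and a target. An *effective pair* is the process of Example 3.2. It satisfies (T2), and it satisfies (T3) by (A2) applied to the pairs $(X_a(s),X_b(s+1))$.

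An *ineffective pair* is the process $(X_a,X_b)$ of (B.5) without scrambling. That is, we take $\pi_t^j=\kappa_{t+j}$ for i.i.d. uniform permutations $\kappa_T$. All $\gamma_t^j$ are now the identity, so $X_c$ is constant. Lemma B.2, statement (B.6) and Case 2 of Lemma B.3 apply without change. The pair therefore satisfies (T1)–(T3), and its source is Granger causal for its target. Its kernel is a product that depends only on the history of the source and is invariant under finite changes of that history.

For each edge $v\to w$ of $G$ take an independent pair, effective if the edge lies in $G_0$ and ineffective otherwise. Assign its source to $v$ and its target to $w$. Let $X_v(t)$ encode the values of all series assigned to $v$ as one real number, by a Borel injection. Decode numbers outside its range as a fixed value. An isolated vertex receives independent coin tosses. The resulting process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Its product kernel satisfies (T2).

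For (T3), let $\Pi_D$ denote conditional expectation given $\mathcal X_D(t)$, acting on $L^2$. By von Neumann's theorem on alternating projections, (T3) is equivalent to the strong convergence $(\Pi_{A\cup C}\Pi_{B\cup C})^n\to\Pi_C$. By independence, each $\Pi_D$ is the tensor product of the corresponding projections for the pairs. The convergence holds in each factor and hence in the product.

Given the past, the components at time $t+1$ are independent. The conditional law of $X_w(t+1)$ involves the history of $X_v$, for $v\ne w$, only through a pair placed on $v\to w$. As the pairs are independent, omitting that history changes the forecast exactly when such a pair exists. Thus the Granger graph is $G$. A finite change in $X_v$ can alter the conditional law of $X_w(t+1)$ exactly when that pair is effective. If there are no effective pairs, the whole kernel is invariant under finite changes of the history, which gives the last assertion. □

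*Proof of Theorem 4.2* Take the full process (B.5) and put $\lambda=1-2\varepsilon$. We have verified (T1)–(T3) and the dependence ranges. The form of $K$ gives the block-recursive property for the listed edges, so the Granger graph has no others. Each listed edge is present, for the following reasons.

- For $v\in\{a,a',b,u\}$, the variable $X_v(t+1)$ is independent of $\bar X_{V\setminus\{c\}}(t)$, while its law given $\bar X(t)$ is not constant. Hence $c\to v$.
- By (B.6), given $\bar X_{V\setminus\{a\}}(t)$, the symbol $\xi_t^1$ is uniform on the three values different from $\xi_t'^{\,1}$. So $\beta_{t+1}$ is not determined, and $a\to b$. The symmetric argument gives $a'\to u$.
- The edges $b\to y$, $e\to y$ and $e\,\text{-}\,\text{-}\,u$ follow from (B.5) and (T2).

The same arguments apply to the subsystem $\{a,a',b,c\}$.

(i) In this subsystem, every path from $a'$ to $b$ starts with $a'\leftarrow c$ and is therefore blocked by $\{b,c\}$. The global Markov property would make $X_{a'}$ noncausal for $X_b$ with respect to $X_{\{a',b,c\}}$. By Theorem 3.3(ii), $X_b(t+1)$ would then be independent of $\bar X_{\{a',b,c\}}(t)$. However, this history determines $\beta'_{t+1}$. Exactly one of the three symbols different from $\xi_t'^{\,1}$ shares its parity, so

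$$\mathbb E[X_b(t+1)\mid\beta_{t+1}']-\tfrac12=-\tfrac\lambda3\big(\beta_{t+1}'-\tfrac12\big)\ne0.\tag{B.7}$$

This is a contradiction.

(ii) We have $\mathrm{an}(y)=\{a,b,c,e,y\}$, and neither $c$ nor $e$ has a parent. Every path considered in the criterion therefore starts with $e\,\text{-}\,\text{-}\,u$ and ends in $\{a,b,y\}$. It first enters this set along $c\to a$, $c\to b$ or $e\to y$. In each case it has an intermediate noncollider in $S$. Thus the criterion holds.

After setting $X_e(t)=1$, the outcome is $X_b(t)\oplus\eta_y(t+1)$, which has mean $1/2$.

To evaluate (4.1), note that by (B.6) the triple $(X_e(t),X_u(t),X_y(t+1))$ is independent of the other variables in $\bar X_S(t)$. On the event $X_e(t)=1$, the variable $X_u(t)$ is a noisy copy of the fair bit $\beta_t'$, so

$$\mathbb E\big[\beta_t'-\tfrac12\mid X_e(t)=1,X_u(t)\big]=\lambda\big(X_u(t)-\tfrac12\big).$$

Combining this with (B.7) and the noise in $X_y$ gives

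$$\mathbb E[X_y(t+1)\mid X_e(t)=1,X_u(t)]=\tfrac12-\tfrac{\lambda^3}{3}\big(X_u(t)-\tfrac12\big).$$

Finally, $\mathbb EX_u(t)=\varepsilon+\lambda/4=\tfrac12-\lambda/4$. Hence (4.1) equals $\tfrac12+\lambda^4/12$. □
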